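\documentclass{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\E}{E}

\newtheorem{Thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}

\theoremstyle{definition}
\newtheorem{Exa}{Example}

\begin{document}

\title[A Short Proof for Subsampling under Long Range Dependence]{A Short Proof of the Validity of Subsampling for General Statistics under Long Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Betken and Wendler showed that subsampling is consistent for arbitrary weakly convergent statistics of a large class of long range dependent subordinated Gaussian processes. We give a short, elementary proof of their theorem under the same assumptions. The canonical correlation of two distant blocks is asymptotically proportional to the covariance at their distance, and since correlations cannot exceed one, a comparison of two distances forces it to vanish. Neither Adenstedt's results on best linear unbiased estimation nor the Kolmogorov--Rozanov theorem is needed.
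\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Long Range Dependence}

River levels, volatilities and network traffic often show correlations which decay too slowly to be summable. A standard model for such data is a subordinated Gaussian process $X_n=G(\xi_n)$. Here, $G$ is a measurable function and $(\xi_n)_{n\in\N}$ is a stationary Gaussian sequence with mean $0$, variance $1$ and
\begin{equation}\label{eq:cov}
\gamma(k):=\Cov(\xi_1,\xi_{k+1})=k^{-D}L_\gamma(k),\qquad k\geq 1,
\end{equation}
where $D>0$ and $L_\gamma$ is slowly varying, in particular eventually positive. We will need two basic properties of slow variation (Theorem 1.2.1 and Proposition 1.3.6 in Bingham, Goldie and Teugels \cite{BGT}): for all $s,u,\delta>0$,
\begin{equation}\label{eq:rv}
\frac{\gamma(\lfloor sn\rfloor)}{\gamma(\lfloor un\rfloor)}\longrightarrow\Big(\frac{u}{s}\Big)^{D}
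\qquad\text{and}\qquad
n^{-\delta}L_\gamma(n)\longrightarrow 0
\qquad\text{as }n\to\infty.
\end{equation}

By the work of Dobrushin and Major \cite{DM} and Taqqu \cite{Taqqu}, even the sample mean of such a process may have a non-Gaussian limit. Which limit occurs is determined by $D$ and $G$, and the statistician usually knows neither.

\subsection{Subsampling}

Subsampling, see Politis and Romano \cite{PR}, gets around this problem. One evaluates the statistic on every block of $l$ consecutive observations and uses the empirical distribution of the resulting values. For the sample mean under long range dependence, the method was justified by Hall, Jing and Lahiri \cite{HJL} for a class of subordinated Gaussian processes and by Nordman and Lahiri \cite{NL} for linear processes. Betken and Wendler \cite{BW} proved consistency for general statistics, with no continuity or moment conditions on the statistic or on $G$.

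The difficulty is to show that two blocks of growing length $l$, separated by a gap $k$, are nearly independent. Their canonical correlation is approximately $\gamma(k)\mu_l$, where $1/\mu_l$ is the variance of the best linear unbiased estimator of the mean based on $\xi_1,\ldots,\xi_l$. Betken and Wendler bound $\mu_l$ by combining two results of Adenstedt \cite{Adenstedt}: the asymptotics of this variance for fractionally integrated noise, and a comparison lemma for spectral densities. They then pass from linear to nonlinear functions of the blocks by the theorem of Kolmogorov and Rozanov \cite{KR}.

The point of this paper is that $\mu_l$ does not have to be estimated. Correlations are at most $1$, so for a sample of size $n$ we have $\gamma(\lfloor un\rfloor)\mu_l\leq 1+o(1)$ for every fixed $u>0$, however small. By \eqref{eq:rv}, this forces $\gamma(\lfloor sn\rfloor)\mu_l\to0$. The passage to nonlinear functions takes one application of the Cauchy--Schwarz inequality, and dominated convergence finishes the proof.

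Section \ref{sec:main} contains the theorem and a comparison with the work of Bai, Taqqu and Zhang \cite{BTZ} and Bai and Taqqu \cite{BT}. The complete proof is in Section \ref{sec:proof}. Appendix \ref{app}, which the proof does not use, treats longer blocks for monotone covariances.

\section{Main Results}\label{sec:main}

\subsection{Statement of the Theorem}

Let $T_n=T_n(X_1,\ldots,X_n)$ be real-valued statistics with distribution functions $F_{T_n}$. Given a block length $l$, put $N=n-l+1$ and
\begin{equation*}
\hat{F}_{l,n}(t)=\frac{1}{N}\sum_{j=1}^{N}1_{\{T_l(X_j,\ldots,X_{j+l-1})\leq t\}},\qquad t\in\R.
\end{equation*}
The following three assumptions are those of \cite{BW}. Only the first involves the statistic.

\begin{Assumption}\label{ass:stat}
The sequence $T_n$ has a limit in distribution, whose distribution function we denote by $F_T$.
\end{Assumption}

The second concerns the Gaussian process. Its first part refers to the block lengths $l_k$ of Assumption \ref{ass:block}.

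\begin{Assumption}\label{ass:process}
We have $X_n=G(\xi_n)$ with $G$ measurable and $(\xi_n)_{n\in\N}$ as in \eqref{eq:cov}, where $D\in(0,1]$. Moreover:
\begin{enumerate}
\item There is a $K<\infty$ such that, whenever $l_k\leq l'\leq k$,
\begin{equation*}
\max_{1\leq h<2l'}|L_\gamma(k+h)-L_\gamma(k)|\leq K\frac{l'}{k}\min\{L_\gamma(k),1\}.
\end{equation*}
\item We can write $\gamma(k)=\int_{-\pi}^{\pi}e^{ikx}f(x)\,dx$ with $f(x)=|x|^{D-1}L_f(|x|)$. The function $L_f$ has a positive lower bound on $[0,\pi]$, varies slowly at the origin and has a limit in $(0,\infty]$ there.
\end{enumerate}
\end{Assumption}

Of part 2, we will only use the consequence $\inf f>0$. The last assumption limits the size of the blocks.

\begin{Assumption}\label{ass:block}
The integers $l=l_n$ are non-decreasing in $n$, tend to infinity, and are of order $\mathcal{O}(n^{(1+D)/2-\epsilon})$ for some $\epsilon>0$.
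\end{Assumption}

Since $D\leq1$, this implies $l=o(n)$.

\begin{Thm}[Betken and Wendler \cite{BW}]\label{thm:main}
Suppose that Assumptions \ref{ass:stat}, \ref{ass:process} and \ref{ass:block} hold, and let $n\to\infty$. Then
\begin{equation*}
F_{T_n}(t)-\hat{F}_{l,n}(t)\overset{P}{\longrightarrow}0
\end{equation*}
whenever $F_T$ is continuous at $t$. For everywhere continuous $F_T$, also
\begin{equation*}
\sup_{t\in\R}\big|F_{T_n}(t)-\hat{F}_{l,n}(t)\big|\overset{P}{\longrightarrow}0.
\end{equation*}
\end{Thm}

Two other approaches are closely related. Bai, Taqqu and Zhang \cite{BTZ} use a direct eigenvalue bound, which needs no smoothness of $L_\gamma$. It applies to shorter blocks: for $\gamma(k)\sim Ck^{-D}$ with $D<1$, it requires $l=o(n^D)$. Bai and Taqqu \cite{BT} allow every $l=o(n)$. They first treat FARIMA$(0,d,0)$ processes by explicit formulas and then extend the result by Fourier analysis, under conditions which exclude unbounded $L_f$. Both papers use the Kolmogorov--Rozanov theorem, and neither contains Theorem \ref{thm:main}.

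Our proof shares three elementary steps with \cite{BW}: the reduction to a variance bound, the inequality \eqref{eq:parseval}, and the approximation of the covariances between two blocks by a constant. The comparison of two gaps in Lemma \ref{lem:linear} is, to our knowledge, new. Unlike the estimates in \cite{BW} and \cite{BT}, it gives no rate for the canonical correlation, but Theorem \ref{thm:main} does not require one.

\subsection{Examples for the Assumptions}

Assumption \ref{ass:process} is verified in \cite{BW} for the two models below. In both, $\gamma$ is decreasing and of order $k^{-D}$, so Appendix \ref{app} applies as well.

\begin{Exa}[Fractional Gaussian Noise]\label{exa:fgn}
For a Hurst parameter $H\in(\frac12,1)$, we have $D=2-2H$ and $\gamma(k)=H(2H-1)\int_{-1}^1(1-|v|)(k+v)^{-D}dv$ for $k\geq1$.
\end{Exa}

\begin{Exa}[Gaussian FARIMA$(0,d,0)$ Processes]\label{exa:farima}
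For $d\in(0,\frac12)$, we have $D=1-2d$ and $\gamma(k+1)/\gamma(k)=(k+d)/(k+1-d)$.
\end{Exa}

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary Results}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding operator norm. Let $\Sigma$ be the covariance matrix of $(\xi_1,\ldots,\xi_l)$. For $a\in\R^l$ and $\hat a(x)=\sum_{p=1}^l a_pe^{ipx}$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
a^\top\Sigma a=\int_{-\pi}^{\pi}|\hat a(x)|^2f(x)\,dx\geq c|a|^2,\qquad c:=2\pi\inf f>0.
\end{equation}
Thus $\|\Sigma^{-1/2}\|^2\leq1/c$ for all $l$, and each vector $Y_j:=\Sigma^{-1/2}(\xi_j,\ldots,\xi_{j+l-1})^\top$ is standard normal. Two blocks with a gap of $k\geq0$ observations have the cross-covariance matrix $\Gamma_k:=(\gamma(k+l+q-p))_{1\leq p,q\leq l}$ and the canonical correlation
\begin{equation*}
\rho(k,l):=\big\|\Sigma^{-1/2}\Gamma_k\Sigma^{-1/2}\big\|=\big\|\E[Y_1Y_{k+l+1}^\top]\big\|=\max_{|a|=|b|=1}\corr(a^\top Y_1,b^\top Y_{k+l+1}).
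\end{equation*}
In particular, $\rho(k,l)\leq 1$.

\begin{Lem}\label{lem:linear}
If Assumptions \ref{ass:process} and \ref{ass:block} hold, then $\rho(\lfloor sn\rfloor,l_n)\to0$ for every $s\in(0,1)$.
\end{Lem}

\begin{proof}
Let $k=\lfloor sn\rfloor$ and $l=l_n$. For large $n$ we have $\gamma(k)>0$ and $l_k\leq l\leq k$. By part 1 of Assumption \ref{ass:process} and the mean value theorem, for $1\leq h<2l$,
\begin{align*}
|\gamma(k+h)-\gamma(k)|&\leq k^{-D}|L_\gamma(k+h)-L_\gamma(k)|+L_\gamma(k)\big(k^{-D}-(k+h)^{-D}\big)\\
&\leq(K+2)\,l\,k^{-1-D}L_\gamma(k).
\end{align*}
This bounds the entries of $\Gamma_k-\gamma(k)J$, where $J$ is the $l\times l$ matrix of ones. The norm of an $l\times l$ matrix is at most $l$ times its largest absolute entry. With $\mu_l:=\|\Sigma^{-1/2}J\Sigma^{-1/2}\|$, Assumption \ref{ass:block} and \eqref{eq:rv} therefore give
\begin{equation}\label{eq:prop}
|\rho(k,l)-\gamma(k)\mu_l|\leq\frac{K+2}{c}\,l^2k^{-1-D}L_\gamma(k)=\mathcal{O}\big(k^{-2\epsilon}L_\gamma(k)\big)\longrightarrow0.
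\end{equation}

The number $\mu_l$ does not depend on the gap. So we fix $u\in(0,s)$ and apply \eqref{eq:prop} to both $\lfloor sn\rfloor$ and $\lfloor un\rfloor$. By \eqref{eq:rv} and $\rho\leq1$,
\begin{equation*}
\rho(\lfloor sn\rfloor,l)=\frac{\gamma(\lfloor sn\rfloor)}{\gamma(\lfloor un\rfloor)}\,\rho(\lfloor un\rfloor,l)+o(1)\leq\Big(\frac us\Big)^D+o(1).
\end{equation*}
Now let first $n\to\infty$ and then $u\to0$.
\end{proof}

The second lemma is a weak form of the theorem of Kolmogorov and Rozanov \cite{KR}. We prove it directly. The idea of setting one variable against $m$ independent copies of the other is familiar from the maximal correlation of partial sums, see Dembo, Kagan and Shepp \cite{DKS}.

\begin{Lem}\label{lem:nonlinear}
Let $Y,Z$ be jointly Gaussian, each standard normal in $\R^l$, and let $R=\E[YZ^\top]$. Then $|\Cov(g(Y),g(Z))|\leq\|R\|$ for every measurable $g:\R^l\to\{0,1\}$.
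\end{Lem}

\begin{proof}
If $R=0$, the vectors are independent. Otherwise $0<\|R\|\leq1$, so $m:=\lfloor\|R\|^{-2}\rfloor\geq\frac12\|R\|^{-2}$, and $I-mRR^\top$ is positive semidefinite. Take independent standard normal vectors $Z_0,\ldots,Z_m$ in $\R^l$ and put
\begin{equation*}
Y':=R(Z_1+\cdots+Z_m)+(I-mRR^\top)^{1/2}Z_0.
\end{equation*}
Then $Y'$ is standard normal and $\E[Y'Z_j^\top]=R$ for $1\leq j\leq m$, so each of these $m$ Gaussian pairs $(Y',Z_j)$ is distributed as $(Y,Z)$. An indicator has variance at most $\frac14$, and the Cauchy--Schwarz inequality yields
\begin{equation*}
|\Cov(g(Y),g(Z))|=\bigg|\Cov\bigg(g(Y'),\frac1m\sum_{j=1}^mg(Z_j)\bigg)\bigg|\leq\frac{1}{4\sqrt m}\leq\|R\|.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of the Main Result}\label{sec:final}

Fix a continuity point $t$ of $F_T$. By stationarity, $\E\hat F_{l,n}(t)=F_{T_l}(t)$, and by Assumption \ref{ass:stat} both $F_{T_l}(t)$ and $F_{T_n}(t)$ tend to $F_T(t)$. The first assertion thus follows once the variance is shown to vanish.

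We can write $\hat F_{l,n}(t)=\frac1N\sum_{j=1}^Ng(Y_j)$ with an indicator function $g$ depending on $l$ and $t$. Bounding the first $l$ covariances below by $1$ and the others by Lemma \ref{lem:nonlinear}, we get
\begin{align*}
\Var\big(\hat F_{l,n}(t)\big)&\leq\frac2N\sum_{j=1}^{N}\big|\Cov(g(Y_1),g(Y_j))\big|\\
&\leq\frac{2l}{N}+\frac2N\sum_{k=0}^{n-1}\rho(k,l)
=\frac{2l}{N}+\frac{2n}{N}\int_0^1\rho(\lfloor sn\rfloor,l)\,ds.
\end{align*}
Since $l=o(n)$ and $\rho\leq1$, this tends to $0$ by Lemma \ref{lem:linear} and dominated convergence.

If $F_T$ is continuous, we use P\'olya's argument. Given an integer $M\geq2$, choose $t_j$ with $F_T(t_j)=j/M$ for $0<j<M$. By monotonicity, every distribution function $F$ satisfies
\begin{equation*}
\sup_{t\in\R}|F(t)-F_T(t)|\leq\frac1M+\max_{0<j<M}|F(t_j)-F_T(t_j)|.
\end{equation*}
For $F=\hat F_{l,n}$ and for $F=F_{T_n}$, the maximum tends to $0$ in probability. As $M$ is arbitrary, the second assertion follows.\qed

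\appendix
\section{Longer Blocks for Monotone Covariances}\label{app}

For Examples \ref{exa:fgn} and \ref{exa:farima}, Bai and Taqqu \cite{BT} showed that any $l\to\infty$ with $l=o(n)$ may be used. This also has a short proof. It rests on the classical device of bounding a correlation by the supremum of a symbol relative to $f$, compare Helson and Sarason \cite{HS}.

\begin{Prop}
Let $X_n=G(\xi_n)$ with $G$ measurable and $(\xi_n)_{n\in\N}$ as in \eqref{eq:cov}, where $D\in(0,1]$. Suppose that $\gamma$ is non-increasing on $\N$, that $L_\gamma$ is bounded, and that there is a spectral density with $f(x)\geq c_0|x|^{D-1}$ for some $c_0>0$. Then $\rho(k,l)\leq C(l/k)^D$ for a constant $C$ and all $k,l\geq1$. Under Assumption \ref{ass:stat}, the conclusions of Theorem \ref{thm:main} hold whenever $l\to\infty$ and $l=o(n)$.
\end{Prop}

\begin{proof}
Let $\psi(x)=\frac{1}{2\pi}\sum_{|h|<l}\gamma(k+l+h)e^{-ihx}$ for $0<|x|\leq\pi$. Its coefficients are non-negative and non-increasing, and a sum of at most $2l$ consecutive terms $e^{-ihx}$ has modulus at most $\min\{2l,\pi/|x|\}\leq(2l)^D(\pi/|x|)^{1-D}$. Summation by parts gives
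\begin{equation*}
|\psi(x)|\leq\gamma(k)(2l)^D(\pi/|x|)^{1-D}\leq C(l/k)^Df(x).
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{eq:parseval}, for all $a,b\in\R^l$,
\begin{equation*}
|a^\top\Gamma_kb|=\bigg|\int_{-\pi}^{\pi}\overline{\hat a(x)}\,\hat b(x)\,\psi(x)\,dx\bigg|\leq C(l/k)^D(a^\top\Sigma a)^{1/2}(b^\top\Sigma b)^{1/2}.
\end{equation*}
This is the bound for $\rho(k,l)$. For $l=o(n)$ it implies the conclusion of Lemma \ref{lem:linear}, and Section \ref{sec:final} applies without change.
\end{proof}

\end{document}
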